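\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mix}[1]{\pi_{\mathrm{mix},#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Maximum Entropy Exploration with One Tangent Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent repeatedly plans against the gradient of a concave objective and adds the resulting policy to a mixture. How little is needed to prove that the mixture becomes nearly optimal? We give a short proof of the main theorem of Hazan, Kakade, Singh and Van Soest on maximum entropy exploration, with the same algorithm and constants. The proof counts the step size as part of the density estimation error. Each round is then analyzed with a single tangent plane, taken at the end of the step as in the work of Doikov and Nesterov. It needs no descent lemma, duality, regret bound or estimating sequence. For the entropy objective, the same inequality lowers the bound on the algorithm's oracle calls from $\tilde O(|\cS|/\eps^2)$ to $\tilde O(|\cS|/\eps)$.
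\end{abstract}

\section{Introduction}
An agent that receives no reward can still try to spread its visits over the state space. Why should a planner, which only maximizes linear functions of the state distribution, be enough for this nonlinear task?

Hazan, Kakade, Singh and Van Soest \cite{HKSV19} answered this question using the conditional gradient method \cite{FW56}. They showed that an approximate planner and an approximate density estimator can maximize any smooth concave function of the state distribution, in a number of rounds that does not depend on the number of states. Their proof controls two errors by two different means. The error from taking a step of positive length is bounded by a second-order expansion in the Euclidean norm, known as the descent lemma. The error from planning with an estimated distribution is bounded by perturbing the reward in the maximum norm.

We show that the second argument does the work of both. An estimate of the current distribution is also an estimate of the next one, with its error increased by at most the step size. The planner's policy is therefore nearly optimal for the tangent plane at the \emph{next} distribution. That plane agrees with the objective at the point we wish to evaluate, so there is no remainder to bound.

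\subsection{Informal statement of contributions}
We reprove the following result, stated in full as Theorem~\ref{main}.

\begin{theorem}[Main Theorem of \cite{HKSV19}, informal]
Let $R$ be concave, with a $\beta$-Lipschitz gradient bounded by $B$. After $O(\frac{\beta}{\eps}\log\frac{B}{\eps})$ calls to a planner and a density estimator, Algorithm~\ref{alg} holds a policy whose state distribution maximizes $R$ to within $\eps$.
\end{theorem}

\textbf{A shorter proof:} The proof consists of two displayed inequalities and the contraction they imply. The only fact it takes from convex analysis is that a concave function lies below its tangent planes. Section~\ref{sec:compare} compares it with earlier proofs step by step.

\textbf{Fewer rounds for entropy:} The error caused by the step now appears as a difference of consecutive gradients. For the entropy these differences telescope, which saves a factor of $1/\eps$, up to a logarithm, over \cite[Corollary 4.2]{HKSV19}. This is Proposition~\ref{ent}. The proof of the main theorem does not depend on it.

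\subsection{Related work}

\textbf{Conditional Gradient Methods:} The usual analysis starts from the descent lemma or from the corresponding bound on curvature; see \cite{Jag13} and the survey \cite{BCC+22}. Inexact oracles are treated in \cite{Jag13,FG16,Hu26}. The proof in \cite{HKSV19} is of this kind, and it is the shortest earlier proof of the full theorem that we know.

\textbf{Linearizing at the New Iterate:} This idea is not ours. The closest work is that of Doikov and Nesterov \cite{DN20}. Their condition (10) asks that the new vertex be nearly optimal for the gradient at the new iterate. They prove that this condition implies convergence, and that Frank--Wolfe steps with exact gradients satisfy it (their Theorems 2 and 5). Our inequalities \eqref{plan} and \eqref{step} are counterparts of these two results. The tangent at the new average also drives Cutkosky's anytime online-to-batch conversion \cite[Theorem 1]{Cut19}, and a related treatment of Frank--Wolfe appears in the duality gap framework of Diakonikolas and Orecchia \cite{DO19}.

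\textbf{Games \& Concave Utilities:} Zahavy et al.\ \cite{ZODS21}, following Abernethy and Wang \cite{AW17}, approach the problem through Fenchel duality and the regret of two players. Geist et al.\ \cite{GPL+21} identify the algorithm with fictitious play in a mean-field game. Tiapkin et al.\ \cite{TBC+23} maximize entropy with a different algorithm, based on prediction under logarithmic loss. Their sample bound already has a lower-order term linear in $|\cS|/\eps$, and the telescoping in Section~\ref{sec:ent} is modeled on the standard regret calculation for that loss.

\section{Preliminaries}
\textbf{Markov decision process:} Fix a discounted MDP with a discrete state space $\cS$, a given initial distribution, and discount factor $\gamma\in[0,1)$. A policy may be randomized and may depend on the whole history.

\textbf{Induced state distributions:} A policy $\pi$ determines the probability vector
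\[
d_\pi(s)=(1-\gamma)\sum_{k=0}^\infty\gamma^k\Pr(s_k=s\mid\pi).
\]
Its normalized discounted value under a bounded reward $r:\cS\to\mathbb R$ is $\ip{d_\pi}{r}$. Any two probability vectors $u,v$ satisfy $\|u-v\|_\infty\le1$ and $\|u-v\|_1\le2$.

\textbf{Mixtures of policies:} We write $(1-\eta)\pi\oplus\eta\pi'$ for the policy that tosses one coin before the first action. With probability $\eta$ it follows $\pi'$ forever, and otherwise it follows $\pi$. Conditioning on the coin shows that its state distribution is $(1-\eta)d_\pi+\eta d_{\pi'}$.

\section{The Objective: Concave Reward Functionals}
The task is to maximize $R(d_\pi)$ over all policies. The functional $R$ is concave and differentiable on a convex domain that contains the probability vectors and the estimates at which the algorithm evaluates $\nabla R$. We use concavity in the form
\begin{equation}\label{tangent}
R(y)\le R(x)+\ip{y-x}{\nabla R(x)}.
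\end{equation}
The right side, as a function of $y$, is the \emph{tangent plane at $x$}.

The motivating example is the entropy $H$. Its gradient is unbounded, so \cite{HKSV19} runs the algorithm on a smoothed version $H_\sigma$, with $\sigma>0$:
\[
H(x)=-\sum_s x(s)\log x(s),\qquad H_\sigma(x)=-\sum_s x(s)\log(x(s)+\sigma).
\]

\section{Algorithm \& Main Results}
The algorithm is that of \cite{HKSV19}. It reaches the MDP only through two oracles.

\textbf{Approximate planning oracle:} $\textsc{ApproxPlan}(r,\eps_1)$ outputs a stationary policy $\pi'$ such that $\ip{d_\pi-d_{\pi'}}{r}\le\eps_1$ for every policy $\pi$.

\textbf{State distribution estimate oracle:} $\textsc{DensityEst}(\pi,\eps_0)$ outputs a vector $\hat d$ such that $\|\hat d-d_\pi\|_\infty\le\eps_0$.

\begin{algorithm}[ht]
\caption{The mixture algorithm of \cite{HKSV19}.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} functional $R$, step size $\eta\in(0,1]$, tolerances $\eps_0,\eps_1$, number of rounds $T$.
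\STATE Let $\mix{0}$ be any policy.
\FOR{$t=0,\dots,T-1$}
\STATE $\hat x_t=\textsc{DensityEst}(\mix{t},\eps_0)$ and $r_t=\nabla R(\hat x_t)$.
\STATE $\pi_{t+1}=\textsc{ApproxPlan}(r_t,\eps_1)$.
\STATE $\mix{t+1}=(1-\eta)\mix{t}\oplus\eta\pi_{t+1}$.
\ENDFOR
\RETURN $\mix{T}$.
\end{algorithmic}
\end{algorithm}

Throughout, $x_t$ is the true state distribution of $\mix{t}$, so that $x_{t+1}=(1-\eta)x_t+\eta d_{\pi_{t+1}}$. For the main theorem we assume that there are $\beta,B>0$ such that, for all $x,y$ in the domain,
\begin{equation}\label{smooth}
\|\nabla R(x)-\nabla R(y)\|_\infty\le\beta\|x-y\|_\infty,\qquad\|\nabla R(x)\|_\infty\le B.
\end{equation}
These assumptions are made in \cite{HKSV19}, together with a bound on the Hessian that we do not use.

\begin{theorem}[Main Theorem; Theorem 4.1 of \cite{HKSV19}]\label{main}
Let $R$ be concave and satisfy \eqref{smooth}, and let $\eps>0$. Run Algorithm~\ref{alg} with
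\[
\eps_1=0.1\eps,\qquad\eps_0=\eta=\frac{0.1\eps}{\beta},\qquad T\ge\frac{10\beta}{\eps}\log\frac{10B}{\eps}.
\]
Then $R(d_{\mix{T}})\ge R(d_\pi)-\eps$ for every policy $\pi$.\footnote{As in \cite{HKSV19}, the mixture is defined only when $\eta\le1$. If $\eps>10\beta$, take $\eta=1$. The same proof applies: $(1-\eta)^T=0$ for $T\ge1$, and $T=0$ is allowed only when $2B\le0.2\eps$.}
\end{theorem}

For the entropy, \cite[Corollary 4.2]{HKSV19} uses the step size $\eta=\eps^2/(400|\cS|)$ and runs for $\eta^{-1}\log(10\eps^{-1}\log|\cS|)$ rounds. We keep its smoothing and its tolerances, and show that a step of order $\eps/|\cS|$, up to a logarithm, is small enough. We may assume $\eps\le\log|\cS|$, since otherwise every policy is $\eps$-optimal. We also take the estimates $\hat x_t$ to be nonnegative, since clipping them at zero cannot increase their error.

\begin{proposition}\label{ent}
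Let $n=|\cS|$ be finite and $0<\eps\le\log n$. Put $\sigma=\eps/(20n)$ and $L=1+\log(1+1/\sigma)$. Run Algorithm~\ref{alg} on $H_\sigma$ with
\[
\eps_1=0.1\eps,\qquad\eps_0=\frac{\eps^2}{800n},\qquad\eta=\frac{0.1\eps}{n(L+2)},\qquad T\ge\frac1\eta\log\frac{10\log n}{\eps}.
\]
Then $H(d_{\mix{T}})\ge H(d_\pi)-\eps$ for every policy $\pi$.
\end{proposition}

We prove the main theorem first.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $u=d_\pi$. In round $t$, let $v=d_{\pi_{t+1}}$, and let $\ell$ be the tangent plane at $x_{t+1}$, with slope $g=\nabla R(x_{t+1})$.

In the maximum norm, $x_t$ is within $\eps_0$ of $\hat x_t$ and within $\eta$ of $x_{t+1}$. Hence $\|g-r_t\|_\infty\le\beta(\eps_0+\eta)\le0.2\eps$, and the planner's guarantee gives
\begin{equation}\label{plan}
\ip{u-v}{g}\le\ip{u-v}{r_t}+2\|g-r_t\|_\infty\le\eps/2.
\end{equation}
The plane $\ell$ is affine, equals $R$ at $x_{t+1}$, and lies above $R$ at $x_t$ and at $u$. Therefore
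\begin{equation}\label{step}
R(x_{t+1})=(1-\eta)\ell(x_t)+\eta\ell(v)\ge(1-\eta)R(x_t)+\eta\bigl(R(u)-\ip{u-v}{g}\bigr).
\end{equation}
Together these say that $\Delta_t=R(u)-\eps/2-R(x_t)$ satisfies $\Delta_{t+1}\le(1-\eta)\Delta_t$. By \eqref{tangent}, $\Delta_0\le\ip{u-x_0}{\nabla R(x_0)}\le2B$. So $\Delta_T\le2Be^{-\eta T}\le0.2\eps$, that is, $R(x_T)\ge R(u)-0.7\eps$.
\end{proof}

\subsection{Comparison with earlier proofs}\label{sec:compare}

\textbf{The descent lemma proof:} The argument of \cite{HKSV19} has five steps.
\begin{enumerate}[(i),noitemsep]
\item Bound $R(x_{t+1})$ below by a quadratic expansion at $x_t$. This lemma is quoted there, and its proof takes Taylor's theorem or an integration of the gradient.
\item Bound the quadratic term by the Euclidean diameter of the simplex.
\item Transfer the planner's guarantee from $r_t$ to a true gradient.
\item Apply concavity.
\item Iterate the resulting recursion.
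\end{enumerate}
The proof above omits (i) and (ii) and puts no lemma in their place. Step (iii) is done with $\eps_0+\eta$ instead of $\eps_0$, and in step (iv) the tangent plane is read at two points instead of one. Smoothness is used once rather than twice. The cost is that the step contributes $2\beta\eta$ to the final error instead of $\beta\eta$, which the theorem's constants accommodate.

\textbf{The contracting-point proofs:} Doikov and Nesterov \cite{DN20} give two routes to Frank--Wolfe, both for exact gradients. The first (their Lemma 1 and Theorems 1 and 3) compares the step with the exact optimum over a contracted domain, and bounds a Taylor remainder twice. The second (their Theorems 2 and 5) uses the gradient at the new iterate. It runs an induction on an estimating function, the weighted sum of all past tangent planes, and so also yields a computable accuracy certificate. Theorem~\ref{main} needs neither the Taylor remainders nor the estimating function. Inequality \eqref{step} is what remains of the second route's inductive step when that function is removed, and \eqref{plan} absorbs the density error with no further step. Our gain over that route lies in these two reductions; the underlying principle is the same.

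\subsection{The entropy objective}\label{sec:ent}
The gradient of $H_\sigma$ at $x$ has entries $\phi(x(s))$, where
\[
\phi(p)=-\log(p+\sigma)-\frac{p}{p+\sigma}.
\]
The reward of a state can fall sharply in one round, but part (B) below shows that it can rise only slowly. Since its range is bounded, sharp falls must be rare.

\begin{lemma}\label{facts}
Let $\sigma>0$, $L=1+\log(1+1/\sigma)$ and $0<\eta\le1/2$.
\begin{enumerate}[(A),noitemsep]
\item On $[0,\infty)$, $\phi$ is decreasing and $(2/\sigma)$-Lipschitz. In particular, $H_\sigma$ is concave.
\item If $p\ge0$ and $q\ge(1-\eta)p$, then $\phi(q)\le\phi(p)+2\eta$.
\item If $p\in[0,1]$, then $0\le\phi(p)-\phi(1)\le L$.
\item If $x$ is a probability vector on $n$ states, then $0\le H(x)-H_\sigma(x)\le n\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p>0$ we have
\[
0<-\phi'(p)=\frac{p+2\sigma}{(p+\sigma)^2}\le\min\Bigl\{\frac2\sigma,\frac1p\Bigr\}.
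\]
This gives (A), and hence (B) for $p=0$. For $p>0$ it gives
\[
\phi(q)-\phi(p)\le\phi((1-\eta)p)-\phi(p)\le\int_{(1-\eta)p}^{p}\frac{dz}{z}=-\log(1-\eta)\le2\eta.
\]
Part (C) follows from (A) and $\phi(0)-\phi(1)=\log(1+1/\sigma)+1/(1+\sigma)$. For (D), sum the inequality $0\le p\log(1+\sigma/p)\le\sigma$ over the nonzero entries $p$ of $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ent}]
Note that $\eta\le1/2$, since $\eps\le\log n$. Let $u=d_\pi$ and $g_t=\nabla H_\sigma(x_t)$. Put $\Psi_t=\sum_s(g_t(s)-\phi(1))$, which lies in $[0,nL]$ by (C).

In round $t$, let $v=d_{\pi_{t+1}}$. By (A) and the two oracle guarantees,
\[
\ip{u-v}{g_t}\le\eps_1+4\eps_0/\sigma=0.2\eps.
\]
Since $x_{t+1}\ge(1-\eta)x_t$ entrywise, (B) shows that $a(s)=2\eta+g_t(s)-g_{t+1}(s)$ is nonnegative. As $u$ and $v$ are probability vectors,
\[
\ip{u-v}{g_{t+1}-g_t}=\ip{v-u}{a}\le\sum_s a(s)=2\eta n+\Psi_t-\Psi_{t+1}.
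\]
Inequality \eqref{step} used only concavity, so it holds for $H_\sigma$ with $g=g_{t+1}$. Substitute the sum of the last two bounds into it. In terms of $G_t=H_\sigma(u)-H_\sigma(x_t)+\eta\Psi_t$, the result is
\[
G_{t+1}\le(1-\eta)G_t+\eta\,(0.2\eps+2\eta n+\eta\Psi_t)\le(1-\eta)G_t+0.3\eta\eps,
\]
where we used $\eta n(L+2)=0.1\eps$. By (D), $G_0\le\log n+n\sigma+\eta nL\le\log n+0.3\eps$. Hence
\[
G_T-0.3\eps\le(1-\eta)^T(G_0-0.3\eps)\le e^{-\eta T}\log n\le0.1\eps.
\]
Finally, (D) and $\Psi_T\ge0$ give $H(u)-H(x_T)\le G_T+n\sigma\le0.45\eps$.
\end{proof}

\end{document}
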